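\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\tO}{\widetilde O}

\title{Zero-th Order Convex Optimization with a H\"older Hessian:\\ Beyond the Rate $(d^2/N)^{1/3}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a convex function on $\rb^d$, smooth of order $\beta>2$, from $N$ noisy values. In high dimension, the best published error bound is that of Bach and Perchet, $(d^2/N)^{\max\{1/3,(\beta-1)/(2\beta)\}}$, which gains nothing from smoothness between $\beta=2$ and $\beta=3$. We give an algorithm with error $(d^2/N)^{(\beta+2)/(2\beta+8)}$, up to logarithms, for $2<\beta\le 4$. This is a polynomial improvement for every $\beta\in(2,4)$. For a Lipschitz Hessian, the number of queries needed for accuracy $\epsilon$ drops from $d^2\epsilon^{-3}$ to $d^2\epsilon^{-14/5}$. For every $\beta>2$, the sampling radius can be chosen independently of the size of the domain. We also obtain faster rates for ill-conditioned strongly-convex functions. The convex bound holds in every dimension for sub-exponential noise, and in high dimension for noise with bounded variance.
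\end{abstract}

\section{Introduction}

A method that sees only noisy values of a convex function has to choose how far from its iterate to sample. A large radius $h$ makes the noise less harmful, but it distorts the function. If the function is smooth of order $\beta$, a signed kernel reduces the distortion to $h^\beta$ for values and to $h^{\beta-1}$ for gradients \cite{PT,BP}. For $\beta=2$ the smoothed function is convex, and only the error on values matters. For $\beta>2$ convexity is lost, and existing analyses pay for the error on gradients. As a result, they give the same rate for $\beta=3$ as for $\beta=2$.

We recover part of this loss. Our algorithm descends only on convex functions, at several sampling radii, and its analysis compares these functions only through their values.

Let $f:\rb^d\to\rb$ be convex, let $K$ be a compact convex set of diameter at most $R$, and let $\xs$ minimize $f$ on $K$. After a translation, $0\in K$. A query at $y\in\rb^d$ returns $f(y)+\eta$. Conditionally on the past and on the query, the noise $\eta$ is centered and satisfies one of the following conditions.
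\begin{itemize}
\item \emph{Sub-exponential noise}: $(\E|\eta|^p)^{1/p}\le\sigma p$ for all $p\ge1$. This includes Gaussian and bounded noise, and is our default assumption.
\item \emph{Bounded variance}: $\E\eta^2\le\sigma^2$. This is the assumption of \cite{BP}, and is treated in Section~\ref{sec:refined}.
\end{itemize}
The law of the noise may depend on the past and on the query. After $N$ queries the algorithm returns $\bar x\in K$, and its error is $\E f(\bar x)-f(\xs)$. We consider only this stochastic optimization setting, not online regret. Figure~\ref{fig} compares the rates.

\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{r|c|c|c|}
 & $2<\beta<3$ & $\beta=3$ & $3<\beta<4$\\ \hline
Earlier upper bound \cite{BP,Log} & $\frac13$ & $\frac13$ & $\frac{\beta-1}{2\beta}$\\
This paper & $\frac{\beta+2}{2\beta+8}$ & $\frac5{14}$ & $\frac{\beta+2}{2\beta+8}$\\
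Lower bound in high dimension \cite{Log} & $\frac{\beta}{2\beta+2}$ & $\frac38$ & $\frac{\beta}{2\beta+2}$
\end{tabular}
\caption{Exponent $\alpha$ in the error $(d^2/N)^\alpha$ for convex functions, ignoring logarithms.}
\label{fig}
\end{figure}

\subsection{Smoothness assumption}

Let $\beta>2$ and $\ell=\lceil\beta\rceil-1$. We assume that $f$ is $\ell$ times differentiable and that, for all $x,y\in\rb^d$ and all unit vectors $v$,
\begin{equation}\label{eq:holder}
|f^{(\ell)}(x)v^\ell-f^{(\ell)}(y)v^\ell|\le H\|x-y\|^{\beta-\ell}.
\end{equation}
We also assume that $\nabla^2f\preceq LI$ on $\rb^d$ and that $\|\nabla f\|\le G$ on $K$. In the notation of \cite{BP}, $H=M_\beta^\beta$ and $L=M_2^2$. These assumptions cover unconstrained optimization: if a global minimizer lies in a known ball of diameter $R$, take this ball as $K$, with $G=LR$.

The leading term of our bound depends on the curvature only through a constant $\kappa$ such that
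\begin{equation}\label{eq:kappa}
|\Delta f(x)-\Delta f(y)|\le\kappa d\qquad\text{whenever }\|x-y\|\le R,
\end{equation}
where $\Delta$ is the Laplacian. One can always take $\kappa=L$. If $\beta\le3$, one can also take $\kappa=HR^{\beta-2}$.

All these constants are positive and known to the algorithm. We write $c_\beta$ for constants that depend only on $\beta$. The notation $O(\cdot)$ hides constants depending on $\beta,H,L,G,R,\sigma$, and $\tO(\cdot)$ also hides powers of $\log(2+d/\epsilon)$.

\subsection{Related work}

Polyak and Tsybakov \cite{PT} introduced kernels to exploit high-order smoothness. Bach and Perchet \cite{BP} combined them with sampling on spheres. For convex functions they obtained the query bounds $d^2\epsilon^{-2-2/(\beta-1)}$ and $d^2\epsilon^{-3}$.

Later work has mostly concerned $\mu$-strongly-convex functions. The bound $d^2(\mu\epsilon)^{-\beta/(\beta-1)}$ of Akhavan et al.\ \cite{ACPT} is optimal for fixed $\mu$ \cite{Zh,Log}, and more generally for $\mu\gtrsim\epsilon^{1-2/\beta}$ \cite{Log}. For smaller $\mu$ it competes with the bound $d^2/(\mu\epsilon^2)$ of \cite{BP}.\footnote{One item of the proposition on online optimization in \cite{BP} displays the exponent $\beta/(\beta+2)$ for strongly-convex losses. The summary table of that paper, and the proof to which the proposition refers, both give $(\beta-1)/(\beta+1)$. We compare with the proved exponents.}

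For convex functions, the closest work is that of Loginov et al.\ \cite{Log}. Their upper bound is $d^2\min\{\epsilon^{-2-2/(\beta-1)},\epsilon^{-3}\}$, with the exponents of \cite{BP}. Their lower bound is of order
\begin{equation}\label{eq:lower}
\min\{d^{5/2}\epsilon^{-2},\ d^2\epsilon^{-2-2/\beta}\}.
\end{equation}
The analogue of \eqref{eq:lower} for Lipschitz functions is due to Rajaraman and Han \cite{RH}. Second-order bandit methods need about $d^3\epsilon^{-2}$ queries, up to lower-order terms, without any smoothness \cite{LG,Fok}. Such methods are preferable when $d$ is small compared with a power of $1/\epsilon$. Our concern is the opposite regime, where the factor $d^2$ must be kept. Limits on what can be deduced from the bias and variance of gradient estimates alone are given in \cite{Hu}.

We use several known ideas.
\begin{itemize}
\item Gaussian smoothing is analyzed in \cite{NS}. We combine several radii by Richardson extrapolation.
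\item Our outer loop is the difference-of-convex algorithm, viewed as in \cite{FFS} as a Bregman proximal point method \cite{CT}.
\item Spending less effort on finer levels is the principle of multilevel Monte Carlo \cite{Gi,Asi}. Here the levels are linked by their starting points, rather than by a sum of corrections.
\item Comparing two descents driven by the same randomness is standard in stability analysis \cite{HRS}.
\item Encoding a drift in the sign of a Gaussian increment is the idea behind the Barker proposal \cite{LZ}.
\end{itemize}
To our knowledge, the new ingredients are the family of convex functions in Lemma~\ref{lem:smooth} and the transfer between levels in Lemma~\ref{lem:transfer}.

\section{Smoothing Lemmas}

For $u>0$, let $f_u(x)=\E f(x+\sqrt{u/d}\,Z)$ with $Z\sim\mathcal N(0,I_d)$. The perturbation has norm about $\sqrt u$. Fix a radius $h>0$ and an integer $J\ge0$, and let $u_j=4^{-j}h^2$ for $0\le j\le J$. Both lemmas of this section are proved in Appendix~\ref{app:lemmas}.

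\paragraph{Convex functions with nearly equal values.}
The functions $f_{u_j}$ and $f_{u_{j-1}}$ differ by a term of order $u_j$. We cancel it by adding smoothings at radius about $h$, with nonnegative weights.

Let $q=\lfloor\ell/2\rfloor+1$, and let $\mathcal L_1,\dots,\mathcal L_q$ be the Lagrange polynomials for the nodes $1,\dots,q$. Let $\Lambda=\max\{1,\max_i\max_{[0,1]}|\mathcal L_i'|\}$. Define
\[
C=\Lambda\sum_{i=1}^qf_{ih^2},\qquad
F_j=f_{u_j}+\sum_{i=1}^qc_{ij}f_{ih^2},\qquad
c_{ij}=\Lambda-\mathcal L_i(4^{-j})+\mathcal L_i(4^{-J}).
\]
Since $c_{ij}\in[0,2\Lambda]$, the weights in each of these functions sum to at most $W=1+2q\Lambda$.

\begin{lemma}\label{lem:smooth}
The following properties hold.
\begin{itemize}
\item[i)] The functions $f_u$, $C$ and $F_j$ are convex and differentiable, and $F_J=f_{u_J}+C$.
\item[ii)] For $x,y\in K$, we have $|(f_u-f)(x)-(f_u-f)(y)|\le\kappa u/2$.
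\item[iii)] For $1\le j\le J$, we have $\sup_{\rb^d}|F_j-F_{j-1}|\le A\,4^{-j}Hh^\beta$, where $A$ depends only on $\beta$.
\end{itemize}
\end{lemma}

For example, if $\beta\le4$ then $C=f_{h^2}+f_{2h^2}$ and $F_j=f_{u_j}+(1+w_j)f_{h^2}+(1-w_j)f_{2h^2}$, with $w_j=4^{-j}-4^{-J}$.

\paragraph{Gradient estimates with Gaussian noise.}
To compare descents on different functions $F_j$, we need their noises to have nearly the same law. We call a random vector $g$ a \emph{$(\nu,\Gamma,\theta)$-estimate} of $\nabla F(x)$ if, possibly on an enlarged probability space, $g=\nu\xi+e$ where, conditionally on the past,
\[
\xi\sim\mathcal N(0,I_d),\qquad \E\|e\|^2\le\Gamma^2,\qquad \|\E e-\nabla F(x)\|\le\theta.
\]
The vectors $\xi$ and $e$ may be dependent, and the algorithm does not need to know them.

Suppose that estimates with parameters $(\nu_i,\Gamma_i,\theta_i)$ are computed one after another, and are added with deterministic weights $c_i\ge0$. Their Gaussian parts are then independent. The sum is therefore an estimate of the weighted sum of the gradients, with parameters
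\begin{equation}\label{eq:combine}
\Big(\big(\textstyle\sum_ic_i^2\nu_i^2\big)^{1/2},\ \sum_ic_i\Gamma_i,\ \sum_ic_i\theta_i\Big).
\end{equation}
The first parameter can be raised to any larger value by adding independent Gaussian noise.

Let $\bar G=G+\sqrt qLh$ and $\bar\sigma=\sigma+12\sqrt q\,h\bar G$. Note that $\|\nabla f_u\|\le\bar G$ on $K$ for $u\le qh^2$.

\begin{lemma}\label{lem:est}
Let $x\in K$ and $u\in[u_J,qh^2]$.
\begin{itemize}
\item[i)] Suppose the noise is sub-exponential. Let $k$ be the least positive integer with $2^k\ge24kd\,2^J\bar\sigma/(h\bar G)$, and let $B=8k\bar\sigma$. Two queries give a $(B\sqrt{d/u},\,3\bar G,\,0)$-estimate of $\nabla f_u(x)$.
\item[ii)] Suppose the noise has bounded variance. Let $k$ be the least positive integer with $e^k\ge32dk$. Let $m\ge2$ be an integer and let $\theta=\bar\sigma\sqrt{d/u}/m$. Then $2m^2$ queries give a $(\sqrt k\,\theta,\ \bar G+8\theta\sqrt{\log m},\ \theta)$-estimate of $\nabla f_u(x)$.
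\end{itemize}
\end{lemma}

\section{Constrained and Unconstrained Optimization}

Fix $0<\epsilon\le GR$. Let $J\ge0$ be the largest integer such that
\begin{equation}\label{eq:J}
J^2\,T\,Hh^\beta\le\epsilon,\qquad\text{where }T=4^J\text{ and }h^2=T\epsilon/\kappa.
\end{equation}
The algorithm uses estimates $g_j$ of $\nabla F_j$ and $g_C$ of $\nabla C$ with \emph{common} parameters $(\nu,\Gamma,\theta)$.

For sub-exponential noise we build them from Lemma~\ref{lem:est}(i). We average $4^j$ estimates for the term $f_{u_j}$, use one estimate for each term $f_{ih^2}$, and add Gaussian noise to equalize the variances. By \eqref{eq:combine}, we may take
\begin{equation}\label{eq:common}
\nu=WB\sqrt d/h,\qquad\Gamma=3W\bar G,\qquad\theta=0.
\end{equation}
One call to $g_j$ costs $2(4^j+q)$ queries, and one call to $g_C$ costs $2q$ queries.

With $S=\sqrt d\,\nu+\Gamma$, the remaining parameters are
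\begin{equation}\label{eq:param}
\lambda=\frac{T\epsilon}{R^2},\qquad
n=\Big\lceil\frac{R^2}{\epsilon^2}\Big(\frac{S^2}{T^2}+J^2\Gamma^2\Big)\Big\rceil,\qquad
n_j=4^{J-j}n,\qquad
\gamma=\frac1{\lambda n_0}.
\end{equation}
Start from $z_0=0$ and $p_0=0$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item For $j=0,\dots,J$ in turn, run the projected descent
\begin{equation}\label{eq:sgd}
X^j_{i+1}=\Pi_K\Big(X^j_i-\gamma\big[g_j(X^j_i)+\lambda X^j_i-p_{t-1}\big]\Big),\qquad 0\le i<n_j.
\end{equation}
Level $0$ starts at $X_0^0=z_{t-1}$. Level $j\ge1$ starts at the beginning of a random quarter of the preceding run: $X^j_0=X^{j-1}_{bn_j}$, with $b$ drawn afresh and uniformly from $\{0,1,2,3\}$.
\item Set $z_t=X^0_{n_0}$, and draw $x_t$ uniformly from $X^J_0,\dots,X^J_{n-1}$.
\item Set $p_t$ equal to $\lambda x_t$ plus the average of $n_0$ calls to $g_C(x_t)$.
\end{enumerate}
The output is $\bar x=\frac1T\sum_{t=1}^Tx_t$.

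\subsection{Convex Mappings}

Our main result is the following. Its proof is in Appendices~\ref{app:sgd} and~\ref{app:props}.

\begin{proposition}[Convex]\label{prop:main}
Let $\beta>2$, $d\ge1$ and $0<\epsilon\le GR$, and suppose the noise is sub-exponential. Define
\[
h_*=\max\Big\{\Big(\frac\epsilon\kappa\Big)^{1/2},\Big(\frac{\epsilon^2}{\kappa H}\Big)^{1/(\beta+2)}\Big\},\qquad
\iota=\log\Big(2d\sqrt{\frac\kappa\epsilon}\Big(h_*+\frac\sigma G\Big)\Big).
\]
The algorithm satisfies $\E f(\bar x)-f(\xs)\le c_\beta\epsilon$, and its number of queries is at most
\begin{equation}\label{eq:main}
c_\beta\,\iota^4\,\frac{R^2}{\epsilon^2}\bigg[\frac{d^2\sigma^2}{h_*^2}+(G+Lh_*)^2\Big(d^2+\frac{\kappa^2h_*^4}{\epsilon^2}\Big)\bigg].
\end{equation}
In particular, for $2<\beta\le4$, error $\epsilon$ is reached with $\tO\big(d^2\epsilon^{-2-4/(\beta+2)}\big)$ queries.
\end{proposition}

Three comments are in order.
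\begin{itemize}
\item \textbf{Origin of the exponent.} Each round approximates a Bregman proximal step for $f$, with mirror map $C+\frac\lambda2\|\cdot\|^2$. About $T=\kappa h^2/\epsilon$ rounds are needed. Within a round, all levels cost about the same. Each level changes the mean speed of approach to $\xs$ by at most about $\sqrt{T\epsilon Hh^\beta}$. This is of order $\epsilon$ when $\kappa Hh^{\beta+2}=\epsilon^2$.
\item \textbf{Comparison with the gradient bias.} For $\beta<4$, the bias bound $h^{\beta-1}$ of a kernel estimate at our radius is of order $\epsilon^{2(\beta-1)/(\beta+2)}$, which is much larger than $\epsilon$. The short runs at finer levels are what make this radius usable.
\item \textbf{Large domains, for every $\beta$.} With $\kappa=L$, the radius $h_*$ does not depend on $R$. The kernel method instead uses a radius of order $(\epsilon/(HR))^{1/(\beta-1)}$. When the second term defines $h_*$, our radius is the larger one as soon as $R>Lh_*^3/\epsilon$. The term in $d^2\sigma^2$ thus improves on large domains even for $\beta\ge4$.
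\end{itemize}

\subsection{Strongly-Convex Mappings}

Restarting the algorithm on shrinking balls gives the next result, proved in Appendix~\ref{app:strong}.

\begin{proposition}[Strongly-convex]\label{prop:strong}
Suppose that $f$ is also $\mu$-strongly convex, that $0<\epsilon\le\mu R^2$, and that the noise is sub-exponential. Error $\epsilon$ is reached with
\[
\tO\big(d^2\mu^{-1}\epsilon^{-1-\frac4{\beta+2}}\big)\text{ queries if }2<\beta\le4,
\qquad
\tO\big(d^2\mu^{-\frac{2\beta}{\beta+2}}\epsilon^{-\frac8{\beta+2}}\big)\text{ queries if }2<\beta\le3.
\]
\end{proposition}

Up to logarithms, the ratios of the second bound to the known bounds $d^2/(\mu\epsilon^2)$ and $d^2(\mu\epsilon)^{-\beta/(\beta-1)}$ are
\[
\Big(\frac{\epsilon^2}{\mu}\Big)^{\frac{\beta-2}{\beta+2}}
\qquad\text{and}\qquad
\Big(\frac{\mu^\beta}{\epsilon^{\beta-2}}\Big)^{\frac{4-\beta}{(\beta+2)(\beta-1)}}.
\]
For $2<\beta\le3$ we therefore improve on both throughout the range $\epsilon\lesssim\mu\ll\epsilon^{1-2/\beta}$. This range ends at the threshold beyond which the known bound is optimal.

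\section{Refined Noise Assumption and Lower Bounds}\label{sec:refined}

Light tails are used only to build the gradient estimates. Lemma~\ref{lem:est}(ii) removes this assumption, at the price of a term that is linear in $d$ (see Appendix~\ref{app:variance}).

\begin{proposition}[Convex, bounded variance]\label{prop:var}
Let $2<\beta\le4$ and $0<\epsilon\le GR$, and suppose only that the noise has bounded variance. Error $\epsilon$ is reached with $\tO\big(d^2\epsilon^{-2-4/(\beta+2)}+d\,\epsilon^{-7}\big)$ queries.
\end{proposition}

Our bounds do not match the lower bound \eqref{eq:lower}. For $2<\beta\le4$, the optimal exponent of $1/\epsilon$ in high dimension is now known to lie between $2+2/\beta$ and $2+4/(\beta+2)$. For a Lipschitz Hessian, this interval is $[8/3,14/5]$, instead of $[8/3,3]$.

\section{Conclusion}

Any H\"older regularity of the Hessian improves the high-dimensional rate $(d^2/N)^{1/3}$, and the exponents of \cite{BP} for convex stochastic optimization are not optimal for any $\beta\in(2,4)$. Three questions are not settled here: (a) whether $d^2\epsilon^{-2-2/\beta}$ queries suffice; (b) whether this approach improves the exponent for $\beta\ge4$ on a domain of fixed size; (c) whether the additional term in Proposition~\ref{prop:var} can be removed.

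\appendix

\section{Proof of technical lemmas}\label{app:lemmas}

For a random variable or vector $X$, write $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$. Throughout this appendix, $a=\sqrt{u/d}$ and $w=\|Z\|/\sqrt d$. We have $\E w^2=1$ and, by Minkowski's inequality, $\|w^2\|_{L^p}\le\|Z_1^2\|_{L^p}\le2p$ for $p\ge1$.

\subsection{Proof of Lemma~\ref{lem:smooth}}

Part (i) holds because all weights are nonnegative and $c_{iJ}=\Lambda$.

For (ii), since $f$ has a bounded continuous Hessian, the heat equation gives
\[
f_u(x)-f(x)=\frac1{2d}\int_0^u\E\,\Delta f\big(x+\sqrt{s/d}\,Z\big)\,ds.
\]
Subtract the same identity at $y$ and apply \eqref{eq:kappa}.

For (iii), expand $f(x+aZ)$ to order $\ell$ around $x$. By \eqref{eq:holder}, the remainder is at most $H\|aZ\|^\beta=Hu^{\beta/2}w^\beta$. Terms of odd order have mean zero. Hence there is a polynomial $P_x$ of degree at most $q-1$ such that
\[
|f_u(x)-P_x(u)|\le\beta^{\beta/2}Hu^{\beta/2}\qquad\text{for all }u>0.
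\]
By definition,
\[
F_{j-1}-F_j=f_{u_{j-1}}-f_{u_j}-\sum_{i=1}^q\big[\mathcal L_i(4^{1-j})-\mathcal L_i(4^{-j})\big]f_{ih^2}.
\]
Since $P_x(vh^2)=\sum_i\mathcal L_i(v)P_x(ih^2)$ for all $v$, the polynomial parts cancel. Each bracket is at most $3\Lambda4^{-j}$ in absolute value, and $u_j^{\beta/2}\le u_{j-1}^{\beta/2}\le4^{1-j}h^\beta$. This proves (iii), with $A=\beta^{\beta/2}(8+3\Lambda q^{1+\beta/2})$. \qed

\subsection{Proof of Lemma~\ref{lem:est}}

We use two facts about the standard Gaussian law $\mathcal N$ on $\rb^d$.
\begin{itemize}
\item The Poincar\'e inequality: $\operatorname{Var}\psi(Z)\le\E\|\nabla\psi(Z)\|^2$ for continuously differentiable $\psi$.
\item Talagrand's inequality \cite{Ta}: a vector $X$ with law $P$ can be coupled with $\xi\sim\mathcal N$ so that $\E\|X-\xi\|^2\le2\,\mathrm{KL}(P\,\|\,\mathcal N)$.
\end{itemize}
We apply the second fact to conditional laws, with couplings chosen measurably \cite[Corollary~5.22]{Vi}. Each $\xi$ is generated from the history using independent auxiliary randomness, which neither the algorithm nor the oracle sees. Adding $\xi$ to the past therefore leaves the conditional law of later observations unchanged.

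All expectations below are conditional on the past. Draw $Z\sim\mathcal N$, query $x+aZ$ and $x-aZ$, and let $Y$ be half the difference of the answers. Then $\E[Y\mid Z]=\psi(Z)$, where $\psi(z)=\frac12[f(x+az)-f(x-az)]$. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
a^{-1}\E[YZ]=\nabla f_u(x).
\end{equation}
The function $\psi$ is odd, and $\|\nabla\psi(z)\|\le a(G+La\|z\|)$. In particular $|\psi(Z)|\le\sqrt q\,h\bar G(1+w^2)$. The Poincar\'e inequality and this pointwise bound give, respectively,
\begin{equation}\label{eq:psi}
\|\psi(Z)\|_{L^2}\le a\bar G,\qquad\|\psi(Z)\|_{L^p}\le3p\sqrt q\,h\bar G\quad(p\ge1).
\end{equation}

\paragraph{Sub-exponential noise.}
Let $\bar Y$ be $Y$ clipped to $[-B,B]$. Draw $\omega\in\{-1,1\}$ with conditional mean $\bar Y/B$, and return
\[
g=a^{-1}(B\omega+Y-\bar Y)Z.
\]
By \eqref{eq:stein}, $\E g=\nabla f_u(x)$. By \eqref{eq:psi} and the noise assumption, $\|Y\|_{L^{4k}}\le4k\bar\sigma=B/2$. Since $|Y-\bar Y|\le B(|Y|/B)^k$, it follows that $\|Y-\bar Y\|_{L^4}\le B2^{-k}$.

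Let $r(z)=\E[\bar Y\mid Z=z]/B$. Then $B\|r(Z)\|_{L^2}\le a\bar G+B2^{-k}$. The law of $\omega Z$ has density $1+\frac12(r(z)-r(-z))$ with respect to $\mathcal N$. Its Kullback--Leibler divergence from $\mathcal N$ is at most its $\chi^2$-divergence, and hence at most $\E r(Z)^2$. There is thus $\xi\sim\mathcal N$ with $\|\omega Z-\xi\|_{L^2}\le\sqrt2\,\|r(Z)\|_{L^2}$.

Put $e=g-a^{-1}B\xi$, so that $\E e=\nabla f_u(x)$. Since $\|Z\|_{L^4}\le3^{1/4}\sqrt d$ and $a^{-1}\le2^J\sqrt d/h$,
\[
\|e\|_{L^2}\le\sqrt2\,\bar G+a^{-1}B2^{-k}\big(\sqrt2+3^{1/4}\sqrt d\big)
\le\sqrt2\,\bar G+\frac{3d\,2^JB}{2^kh}\le3\bar G.
\]
The last step uses the choice of $k$.

\paragraph{Bounded variance.}
Let $M=m\bar\sigma$, and produce $m^2$ successive pairs $(Z_i,Y_i)$ as above. Clip each $Y_i$ to $[-M,M]$, and round it at random to an adjacent multiple of $\bar\sigma$ without changing its mean. Call the result $\hat Y_i$. Define
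\[
Q_i=M^{-2}\sum_{l\le i}\hat Y_l^2,\qquad Q=Q_{m^2},\qquad\chi_i=\mathbf 1\{Q_i\le k\},\qquad V=kM^2-\sum_i\chi_i\hat Y_i^2\ge0.
\]
With a fresh $Z'\sim\mathcal N$, return
\[
g=\frac1{am^2}\Big(\sum_i\hat Y_iZ_i+\sqrt V\,Z'\Big).
\]

Consider one pair, conditionally on everything before it. By \eqref{eq:psi} with $p=4$, we have $\|\E[Y_i^2\mid Z_i]\|_{L^2}\le\bar\sigma^2$. Hence $\E\hat Y_i^2\le2\bar\sigma^2$. Clipping changes $Y_i$ by at most $Y_i^2/M$, and $\|\E[\phi(Z)Z]\|\le\|\phi(Z)\|_{L^2}$ for every $\phi$. With \eqref{eq:stein}, this gives
\begin{equation}\label{eq:clipbias}
\big\|a^{-1}\E[\hat Y_iZ_i]-\nabla f_u(x)\big\|\le\frac{\bar\sigma^2}{aM}=\theta.
\end{equation}

Let $\pi_y$ be the probability that $\hat Y_i=y$. Given this event, the law of $Z_i$ has density at most $1/\pi_y$ with respect to $\mathcal N$. Talagrand's inequality gives a vector $\xi_i$, standard Gaussian conditionally on the past and on $\hat Y_i$, such that
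\begin{equation}\label{eq:entropy}
\E\big[\hat Y_i^2\|Z_i-\xi_i\|^2\big]\le2\sum_yy^2\pi_y\log(1/\pi_y)\le30\,\bar\sigma^2\log m.
\end{equation}
For the last step, the values with $\pi_y\ge m^{-3}$ contribute at most $6\bar\sigma^2\log m$ to the sum. There are at most $2m+1$ other values, and each contributes at most $3M^2m^{-3}\log m$.

Let $U=\sum_i\chi_i\hat Y_i\xi_i+\sqrt V\,Z'$. Each Gaussian vector in this sum is independent of its coefficient and of all earlier terms, and the squared coefficients add up to $kM^2$. Successive conditioning gives $\E\exp(\mathrm i\langle v,U\rangle+kM^2\|v\|^2/2)=1$ for all $v$. Hence $U/(am^2)=\sqrt k\,\theta\,\xi$ with $\xi\sim\mathcal N$. The remainder is
\[
e=\frac1{am^2}\sum_i\hat Y_i(Z_i-\xi_i)+\frac1{am^2}\sum_i(1-\chi_i)\hat Y_i\xi_i.
\]
By \eqref{eq:clipbias}, $\|\E e-\nabla f_u(x)\|\le\theta$. Split the first term into its conditional means and a sum of martingale differences. By \eqref{eq:clipbias} and \eqref{eq:entropy}, its $L^2$ norm is at most $\bar G+\theta+\theta\sqrt{30\log m}$.

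The second term is a sum of martingale differences, with second moment at most $d\theta^2\,\E[Q\mathbf 1\{Q>k\}]$. The increments of $Q_i$ lie in $[0,1]$ and have conditional mean at most $2/m^2$. Thus $\E\exp(Q)\le\exp(2(\exp(1)-1))\le32$, and
\[
\E[Q\mathbf 1\{Q>k\}]\le32k\exp(-k)\le1/d.
\]
Altogether, $\|e\|_{L^2}\le\bar G+\theta(2+\sqrt{30\log m})\le\bar G+8\theta\sqrt{\log m}$. \qed

\section{Analysis of the stochastic gradient descents}\label{app:sgd}

In this appendix, $g_0,\dots,g_J,g_C$ are any estimates with common parameters $(\nu,\Gamma,\theta)$ such that
\begin{equation}\label{eq:cond}
\Gamma\ge W\bar G,\qquad (J+1)^2T^2R\,\theta\le\epsilon.
\end{equation}
In particular, $\|\nabla F_j\|\le\Gamma$ on $K$, and every estimate has conditional $L^2$ norm at most $S$. Since $\gamma=R^2/(T^2n\epsilon)$, the choices in \eqref{eq:param} ensure that
\begin{equation}\label{eq:steps}
\gamma\lambda\le1,\qquad\gamma\lambda^2R^2\le\epsilon,\qquad\gamma S^2\le\epsilon,\qquad J^2T^2\gamma\Gamma^2\le\epsilon.
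\end{equation}
Fix a round $t$ and write $p=p_{t-1}$. The mean speed at which level $j$ approaches $\xs$ is
\[
\rho_j=\frac1{2\gamma n_j}\,\E\big[\|X^j_0-\xs\|^2-\|X^j_{n_j}-\xs\|^2\big].
\]
The main step is to show that the shortest run has almost the same speed as the longest.

\begin{lemma}[Transfer between levels]\label{lem:transfer}
In every round, $|\rho_J-\rho_0|\le4\sqrt{A+2}\,\epsilon$.
\end{lemma}

\begin{proof}
There is nothing to prove if $J=0$. Fix $1\le j\le J$ and let $\delta=A4^{-j}Hh^\beta$. For $F\in\{F_{j-1},F_j\}$ and $x,y\in K$, convexity of both functions and Lemma~\ref{lem:smooth}(iii) give
\begin{equation}\label{eq:mono}
\langle\nabla F(x)-\nabla F_j(y),x-y\rangle\ge F(x)-F(y)+F_j(y)-F_j(x)\ge-2\delta.
\end{equation}

Let $X_0,\dots,X_{n_j}$ be either the run at level $j$, or a fixed quarter of the run at level $j-1$. Write its gradient estimates as $\nu\xi_i+e_i$. We compare it with the process
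\[
\tilde X_0=X_0,\qquad
\tilde X_{i+1}=\Pi_K\Big(\tilde X_i-\gamma\big[\nu\xi_i+\nabla F_j(\tilde X_i)+\lambda\tilde X_i-p\big]\Big).
\]
Let $D_i=X_i-\tilde X_i$. The Gaussian terms cancel and the projection is nonexpansive, so
\[
\|D_{i+1}\|\le\big\|(1-\gamma\lambda)D_i-\gamma\big(e_i-\nabla F_j(\tilde X_i)\big)\big\|.
\]
Square this inequality and take conditional expectations. Using \eqref{eq:mono}, $\|D_i\|\le R$ and $0\le1-\gamma\lambda\le1$, we get
\[
\E\|D_{i+1}\|^2\le\E\|D_i\|^2+2\gamma(2\delta+R\theta)+4\gamma^2\Gamma^2.
\]
Hence $\E\|D_{n_j}\|^2\le4\gamma n_j\delta'$, where $\delta'=\delta+R\theta+\gamma\Gamma^2$.

The vectors $\xi_i$ are independent standard Gaussians, independent of $(X_0,p)$. Therefore
\[
\E\big[\|\tilde X_0-\xs\|^2-\|\tilde X_{n_j}-\xs\|^2\big]=\E\,\phi_j(X_0,p)
\]
for a deterministic function $\phi_j$, which is the same for the run at level $j$ and for all four quarters. The map $x\mapsto\|x-\xs\|^2$ is $2R$-Lipschitz on $K$, so
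\begin{equation}\label{eq:compare}
\Big|\E\big[\|X_0-\xs\|^2-\|X_{n_j}-\xs\|^2\big]-\E\,\phi_j(X_0,p)\Big|\le4R\sqrt{\gamma n_j\delta'}.
\end{equation}

Because level $j$ starts at a uniformly random quarter,
\[
\E\,\phi_j(X^j_0,p)=\frac14\sum_{b=0}^3\E\,\phi_j(X^{j-1}_{bn_j},p).
\]
By \eqref{eq:compare} for the run at level $j$, this number is within $4R\sqrt{\gamma n_j\delta'}$ of $2\gamma n_j\rho_j$. Now average \eqref{eq:compare} over the four quarters. The squared distances telescope and $n_{j-1}=4n_j$, so the same number is within the same distance of $2\gamma n_j\rho_{j-1}$. Since $R^2/(\gamma n_j)=4^jT\epsilon$ and $4^j\le T$,
\[
|\rho_j-\rho_{j-1}|\le4R\sqrt{\frac{\delta'}{\gamma n_j}}
\le4\sqrt{\epsilon\big(ATHh^\beta+T^2R\theta+T^2\gamma\Gamma^2\big)}
\le\frac{4\sqrt{A+2}\,\epsilon}{J}.
\]
The last step uses \eqref{eq:J}, \eqref{eq:cond} and \eqref{eq:steps}. Summing over $j$ proves the lemma.
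\end{proof}

\begin{proposition}[Error of the algorithm]\label{prop:error}
Under \eqref{eq:cond}, we have $\E f(\bar x)-f(\xs)\le c_\beta\epsilon$.
\end{proposition}

\begin{proof}
Let $\bar f=f_{u_J}$ and $\Psi=C+\frac\lambda2\|\cdot\|^2$, so that $\nabla F_J(x)+\lambda x=\nabla\bar f(x)+\nabla\Psi(x)$.

\emph{The finest level.} We have $\|p_{t-1}\|_{L^2}\le S+\lambda R$. The direction $v_i$ in square brackets in \eqref{eq:sgd} therefore has $L^2$ norm at most $2(S+\lambda R)$, and \eqref{eq:steps} gives $\frac\gamma2\E\|v_i\|^2\le8\epsilon$. At level $J$,
\[
\|X^J_{i+1}-\xs\|^2\le\|X^J_i-\xs\|^2-2\gamma\langle v_i,X^J_i-\xs\rangle+\gamma^2\|v_i\|^2.
\]
Take expectations and average over $0\le i<n$. The bias contributes at most $R\theta\le\epsilon$, so
\begin{equation}\label{eq:fine}
\E\big\langle\nabla\bar f(x_t)+\nabla\Psi(x_t)-p_{t-1},\,x_t-\xs\big\rangle\le\rho_J+9\epsilon.
\end{equation}
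By Lemma~\ref{lem:transfer} and $\gamma n_0=1/\lambda$,
\begin{equation}\label{eq:coarse}
\rho_J\le\frac\lambda2\,\E\big[\|z_{t-1}-\xs\|^2-\|z_t-\xs\|^2\big]+4\sqrt{A+2}\,\epsilon.
\end{equation}

\emph{The outer loop.} Define
\[
\Phi(p)=\max_{x\in K}\big\{\Psi(\xs)-\Psi(x)+\langle p,x-\xs\rangle\big\}.
\]
This function is nonnegative and $R$-Lipschitz. Its gradient is $1/\lambda$-Lipschitz, because $\Psi$ is $\lambda$-strongly convex. When $p=\nabla\Psi(x_t)$, the maximum is attained at $x_t$. Using $x_t$ as a candidate in $\Phi(p_{t-1})$, we obtain
\begin{equation}\label{eq:bregman}
\langle p_{t-1}-\nabla\Psi(x_t),x_t-\xs\rangle\le\Phi(p_{t-1})-\Phi(\nabla\Psi(x_t)).
\end{equation}
Condition on the history up to the choice of $x_t$. The error $p_t-\nabla\Psi(x_t)$ is then a vector of norm at most $\theta$, plus an average of $n_0$ martingale differences with second moments at most $S^2$. The two Lipschitz properties of $\Phi$ give
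\begin{equation}\label{eq:dual}
\E\Phi(p_t)\le\E\Phi(\nabla\Psi(x_t))+R\theta+\frac{S^2}{2\lambda n_0}\le\E\Phi(\nabla\Psi(x_t))+2\epsilon.
\end{equation}

\emph{Summation.} By convexity, $\bar f(x_t)-\bar f(\xs)\le\langle\nabla\bar f(x_t),x_t-\xs\rangle$. Combine \eqref{eq:fine}--\eqref{eq:dual} and sum over $t$. The terms in $z_t$ and in $\Phi(p_t)$ telescope, and we get
\[
\sum_{t=1}^T\E\big[\bar f(x_t)-\bar f(\xs)\big]\le\Phi(0)+\frac{\lambda R^2}2+\big(11+4\sqrt{A+2}\big)T\epsilon.
\]
Since $\xs$ minimizes $f$ on $K$, Lemma~\ref{lem:smooth}(ii) gives $f_u(\xs)-f_u(x)\le\kappa u/2$ for all $x\in K$. Hence $\Phi(0)\le\frac12\Lambda q^2\kappa h^2+\frac12\lambda R^2$. As $\kappa h^2=\lambda R^2=T\epsilon$, the sum above is at most $c_\beta T\epsilon$.

Finally, $\kappa u_J=\epsilon$, so Lemma~\ref{lem:smooth}(ii) gives $f(x_t)-f(\xs)\le\bar f(x_t)-\bar f(\xs)+\epsilon/2$. Jensen's inequality concludes the proof.
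\end{proof}

\section{Proof of the propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:main}}

The parameters \eqref{eq:common} satisfy \eqref{eq:cond}, so Proposition~\ref{prop:error} gives the error bound. It remains to count the queries.

One round uses $\sum_j2(4^j+q)n_j+2qn_0\le2(q+1)(J+2)Tn$ queries. The number rounded up in \eqref{eq:param} is at least $1$, because $S\ge\Gamma\ge G\ge\epsilon/R$ and $T=1$ when $J=0$. The total is therefore at most
\begin{equation}\label{eq:count}
4(q+1)(J+2)\,\frac{R^2}{\epsilon^2}\big(S^2+J^2T^2\Gamma^2\big).
\end{equation}

Condition \eqref{eq:J} reads $J^2\kappa Hh^{\beta+2}\le\epsilon^2$, with $h=2^J\sqrt{\epsilon/\kappa}$. By maximality of $J$, we also have $(J+1)^2\kappa H(2h)^{\beta+2}>\epsilon^2$. Hence
\[
\frac{h_*}{2\sqrt{J+1}}\le h\le h_*,\qquad T\le\frac{\kappa h_*^2}{\epsilon},\qquad J+1\le c_\beta\iota.
\]
Moreover, $2^J\bar\sigma/(h\bar G)\le\sqrt{\kappa/\epsilon}\,(\sigma/G+12\sqrt q\,h_*)$, so $k\le c_\beta\iota$. By \eqref{eq:common},
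\[
S^2\le c_\beta k^2d^2(\sigma^2/h^2+\bar G^2),\qquad \Gamma\le c_\beta\bar G,\qquad\bar G\le c_\beta(G+Lh_*).
\]
Substituting these bounds in \eqref{eq:count} gives \eqref{eq:main}.

Suppose now that $\beta\le4$ and that $\kappa$ and $h_*$ are $O(1)$. Depending on which term defines $h_*$, the quantity $\kappa^2h_*^6/\epsilon^2$ equals $h_*^2$ or $\kappa h_*^{4-\beta}/H$. It is $O(1)$ in both cases. The bracket in \eqref{eq:main} is then $O(d^2/h_*^2)$, and the number of queries is at most
\begin{equation}\label{eq:simple}
O(1)\,\iota^4\,\frac{d^2R^2}{\epsilon^2}\Big(\frac{\kappa}{\epsilon^2}\Big)^{2/(\beta+2)}.
\end{equation}
Here the constant depends only on $\beta,H,L,G,\sigma$ and on the upper bounds for $\kappa$ and $h_*$. Taking $\kappa=L$ and replacing $\epsilon$ by $\epsilon/c_\beta$ proves the last claim. \qed

\subsection{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

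We have $\mu\le L$, and we may enlarge $G$ so that $G\ge LR$. Let $R_s=2^{-s}R$ and $\epsilon_s=\mu R_s^2/288$, and let $s_*$ be the first $s\ge0$ with $\epsilon_s\le\epsilon/2$. Then $\epsilon_s\ge\epsilon/288$ for all $s\le s_*$.

Start from $y_0=0$. Stage $s$ works on $K_s=\{x\in K:\|x-y_s\|\le R_s\}$, with diameter bound $2R_s$. On this set we run the algorithm of Proposition~\ref{prop:main}, tuned to have error at most $\epsilon_s$. Suppose that $\xs\in K_s$, which holds for $s=0$. By strong convexity, an output $\bar x$ satisfies $\E\|\bar x-\xs\|^2\le R_s^2/144$. It is thus within $R_s/6$ of $\xs$ with conditional probability at least $3/4$.

For $s<s_*$, make $r$ successive runs. Let $y_{s+1}$ be an output that has more than half of the outputs within distance $R_s/3$, or any output if there is none. By the Azuma--Hoeffding inequality, more than half of the outputs are within $R_s/6$ of $\xs$, except with probability $\exp(-r/8)$. In that case a qualifying output exists, and every qualifying output is within $R_s/2$ of $\xs$. Hence $\xs\in K_{s+1}$.

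At stage $s_*$, return the output of a single run. Its error is at most $\epsilon/2+GR\,s_*\exp(-r/8)$, which is at most $\epsilon$ for some $r=\tO(1)$.

At stage $s$ we may use $\kappa_s=L$ or, if $\beta\le3$, $\kappa_s=H(2R_s)^{\beta-2}=O\big((\epsilon_s/\mu)^{(\beta-2)/2}\big)$. For either choice, $\kappa_s$, $\epsilon_s$ and $\epsilon_s/\kappa_s$ are $O(1)$, and hence so is $h_*$. By \eqref{eq:simple}, one run costs
\[
\tO\bigg(\frac{d^2}{\mu\epsilon_s}\Big(\frac{\kappa_s}{\epsilon_s^2}\Big)^{2/(\beta+2)}\bigg).
\]
For the two choices of $\kappa_s$, these are the two stated bounds with $\epsilon_s$ in place of $\epsilon$. There are $\tO(1)$ runs and $\epsilon_s\ge\epsilon/288$, so the result follows. \qed

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:variance}

Take $\kappa=L$. Let $m_0\ge2$ be the least integer for which $\theta=W\bar\sigma\sqrt d/(hm_0)$ satisfies the second condition in \eqref{eq:cond}. Build $g_j$ and $g_C$ from Lemma~\ref{lem:est}(ii), using $m=2^jm_0$ for the term $f_{u_j}$ and $m=m_0$ for each term $f_{ih^2}$. By \eqref{eq:combine}, after adding Gaussian noise, these estimates have the common parameters
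\[
\nu=\sqrt k\,\theta,\qquad\Gamma=W\bar G+8\theta\sqrt{\log(2^Jm_0)},\qquad\theta.
\]
Proposition~\ref{prop:error} then gives error at most $c_\beta\epsilon$.

Each call costs $m_0^2$ times as many queries as before, so the total is at most $m_0^2$ times \eqref{eq:count}. We have
\[
\Gamma=\tO(1),\qquad m_0^2\theta^2=O(d/h^2),\qquad m_0^2=\tO\big(dT^4/(h^2\epsilon^2)\big).
\]
The number of queries is therefore
\[
\tO\Big(\frac{m_0^2}{\epsilon^2}\big(d\theta^2+T^2\big)\Big)
=\tO\Big(\frac{d^2}{h^2\epsilon^2}+\frac{dT^6}{h^2\epsilon^4}\Big).
\]
The first term is $\tO(d^2\epsilon^{-2-4/(\beta+2)})$. For $\beta\le4$ we have $h=O(\epsilon^{1/3})$, and $T=Lh^2/\epsilon$. The second term is thus $\tO(dh^{10}\epsilon^{-10})=\tO(d\,\epsilon^{-7})$. Replacing $\epsilon$ by $\epsilon/c_\beta$ completes the proof. \qed

\end{document}
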